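# The complexity of verifying release-acquire consistency over networks of register machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Release-Acquire (RA) and its weak and strong variants (WRA, SRA) specify what caches, language runtimes and replicated stores may return to their clients. For a register machine with fixed threads and variables, checking that all runs obey RA, or SRA, is known to be PSPACE-complete. We settle the parameterized problem for networks of anonymous finite-state processes that store and copy data but never test it. With rendezvous communication and arbitrarily many threads and variables, the three models separate: verification is EXPSPACE-complete for WRA, Ackermann-complete for RA, and undecidable for SRA. With fixed variables, SRA is Ackermann-complete too. The result for RA extends to coherence and to the C11-style model RC20, with fences and unconditional exchanges. With broadcast, RA and SRA are undecidable already for one variable and one register per process. It follows that no register-automaton observer characterizes causal convergence, which answers a question of Bouajjani, Enea, Guerraoui and Hamza.

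## 1 Introduction

A consistency model determines which values the reads of a concurrent program may return. The release-acquire family plays this role in several areas. RA is a central fragment of C11, while WRA and SRA correspond to causal consistency and causal convergence in distributed stores [14].

The *testing* problem asks whether one run satisfies a model. The *verification* problem asks whether every run of an implementation does. Abdulla, Anastasiadi, Atig, Exibard and Grahn [1] describe implementations by register machines, which move data between registers without inspecting it. They show that verification is polynomial for WRA and PSPACE-complete for RA and SRA.

In their machines, the threads and variables are listed explicitly. A cache protocol or a replicated store, however, is meant to work for any number of clients, and [1] asks for such a parameterized extension. The difficulty is that a violation of RA is a cycle among writes, and the shortest one may visit every thread. Following it seems to require telling unboundedly many values apart, and parameterized systems that compare fresh values have an undecidable reachability problem [2]. We show that RA is nevertheless decidable, and that SRA in general is not.

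**Related Work.** Besides [1], the closest work is that of Bouajjani et al. [3]. They reduce the verification of WRA for data-independent implementations to state reachability, by composing the implementation with a register automaton called an observer. This gives EXPSPACE-completeness for finitely many machines with unordered channels. They leave open whether such observers exist for causal convergence.

Control-state properties of parameterized systems are decidable for rendezvous [11] and for broadcast [10], and have been used to check cache protocols [8]. Consistency is instead a property of the values that clients receive. Qadeer [20] verifies sequential consistency (SC) for a fixed number of processors, assuming that writes take effect in their temporal order. We assume nothing about that order.

Recent general results on weak memory rely on execution graphs of bounded treewidth or pathwidth [5, 6], and no such bound is available here. The parameterized analysis of [12] concerns programs running on a memory that is assumed to satisfy RA.

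**Contribution:** We consider *register networks*, in which threads, variables and messages are anonymous processes with finite control and private registers. As in [1], data is never tested. For arbitrarily many threads we prove the following.

- Without broadcast, RA verification is Ackermann-complete, whether the variables are fixed or arbitrarily many. The same holds for coherence and for RC20 with fences and unconditional exchanges.
- Without broadcast, SRA verification is Ackermann-complete for fixed variables. For arbitrarily many variables it is undecidable, even on networks known to satisfy RA.
- With broadcast, every model between SC and RA is undecidable for one variable. RA becomes decidable if, at any time, only boundedly many past writes to each variable are still to be read.
- No observer in the sense of [3] exists for RA or SRA. The number of threads needed to expose a violation has no primitive recursive bound.

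Our algorithm never follows a cycle. It guesses a nonempty set of writes and checks that each has a successor in the set. These obligations travel through the network as anonymous tokens, and three colours ensure that no write serves as its own successor. Discharging all tokens is then a Petri net reachability question. For SRA, an obligation must also remember a variable, and we show that this suffices to simulate a queue.

## 2 Preliminaries

We write $R;S$ for the composition of relations, $R^?$, $R^+$, $R^*$ for the usual closures, and $[P]$ for the identity on the elements satisfying $P$. *Ackermann* is the complexity class $\mathbf F_\omega$. It is closed under complement and primitive recursive reductions, and its hard problems are not primitive recursive.

A *VASS* is a finite automaton with counters over $\mathbb N$, initially zero, which transitions increase and decrease. We use the following results.

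- **(F1)** Reaching a given state of a VASS with all counters zero is Ackermann-complete [7, 15, 16].
- **(F2)** Reaching a given state of a VASS is EXPSPACE-hard [17]. With $n$ states, $d$ counters and updates of size at most $b$, a reachable state is reached within $(n+b)^{2^{\mathrm{poly}(d)}}$ steps [21].
- **(F3)** Reaching a given state is Ackermann-complete if transitions may also perform *transfers*, which move the content of every counter $q$ to a counter $f(q)$ [22, 23].
- **(F4)** Reaching a given state with empty storage is undecidable for counters with zero tests [19], and for a single FIFO queue [4].

### 2.1 Register Networks

**Definition 1.** A *register network* is a tuple $\mathcal N=\langle Q,\mathit{Regs},L,I,\Delta\rangle$.

- $Q$ is a finite set of states, each of *sort* thread, variable or auxiliary.
- $\mathit{Regs}$ is a finite set of registers. Every process has its own copy of them.
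- $L$ is a list of states, giving the initial states of the *leaders*.
- $I\subseteq Q$ contains the initial states of the *replicated* processes.
- $\Delta$ is a finite set of rules $(q_1,\dots,q_k)\xrightarrow{o}(q_1',\dots,q_k')$, where $q_i$ and $q_i'$ have the same sort.

A rule is executed jointly by $k$ distinct *participants*. In its operation $o$, the symbol $\theta$ designates a participant of sort thread, $x$ one of sort variable, and $\ell,\ell'$ registers of participants. The operations are:

- $(\mathsf W,\theta,x,\ell)$: thread $\theta$ writes to $x$, and the value is stored in $\ell$.
- $(\mathsf R,\theta,x,\ell)$: thread $\theta$ reads $x$, and receives the content of $\ell$.
- $\ell':=\ell$: a copy. If $\ell'=\ell$, only the states change.
- $\mathsf{bc}(f,g,\ell)$: a *broadcast*, where $f:Q\to Q$ preserves sorts and $g:Q\to2^{\mathit{Regs}}$. Every non-participant in state $q$ moves to $f(q)$ and copies $\ell$ into its registers $g(q)$.

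The network has *fixed threads* if $I$ contains no thread state, and *fixed variables* if $I$ contains no variable state.

The machines of [1] are networks with $I=\emptyset$. Replicated auxiliary processes model messages in unbounded unordered channels. Replicated threads with registers model private caches, which may all hold different stale values. Replicated variables with registers model the keys of a store, each with its replicas. A process cannot store the name of a replicated process, and we do not require a network to accept every request in every state.

### 2.2 Operational Semantics

A *location* $p.a$ is register $a$ of process $p$. A configuration gives a state to each of finitely many processes and a value to each location. An initial configuration consists of the leaders and any number of processes with states in $I$, with $\bot$ in every location.

A *run* is a finite sequence of rule applications from an initial configuration. Its steps are numbered $1,2,\dots$, and *time* $t$ is the moment after step $t$. Read and write steps are *events*, and we identify an event with its number.

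Networks are data independent [25]. As in [1, 3], we therefore consider runs in which all written values differ, and let the write $w$ store the value $w$.

Copies and broadcasts are *silent*. A silent step has a *source* location $\ell$ and a possibly empty set of *targets*, which receive the content of $\ell$. The source is never counted as a target.

### 2.3 Execution Graphs

We write $e\ \mathsf{po}\ e'$ if $e<e'$ are events of the same thread, and $w\ \mathsf{rf}\ r$ if $r$ returns the value $w$. The relation $\mathsf{hb}=(\mathsf{po}\cup\mathsf{rf})^+$ goes forward in time, so it is acyclic.

The *trail* of a read $r$ records where its value came from. Let $\ell_{r-1}$ be the location that $r$ reads. Given $\ell_t$, stop if $t=0$ or if step $t$ is a write into $\ell_t$. Otherwise, let $\ell_{t-1}$ be the source of step $t$ if $\ell_t$ is one of its targets, and $\ell_t$ if not.

At time $t$, the location $\ell_t$ holds the value that $r$ returns. So the trail begins at time $w$ in the location written by $w$ if $w\ \mathsf{rf}\ r$, and at time $0$ if $r$ returns $\bot$. Along the trail, no step $t<r$ overwrites $\ell_{t-1}$.

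### 2.4 Consistency Models

A run is *well-formed* if every read returns a write to the same variable. This excludes the ghost reads and mismatched variables of [1]. For distinct writes $w,w'$ to $x$, let $w\ \mathsf{pco}_x\ w'$ if some read $r$ satisfies $w\ \mathsf{hb}\ r$ and $w'\ \mathsf{rf}\ r$.

**Definition 2** (following [1])**.** A well-formed run satisfies

- WRA if there are no writes $w,w'$ to one variable and read $r$ with $w\ \mathsf{hb}\ w'\ \mathsf{hb}\ r$ and $w\ \mathsf{rf}\ r$;
- RA if $\mathsf{hb}\cup\mathsf{pco}_x$ is acyclic for every $x$;
- SRA if $\mathsf{hb}\cup\bigcup_x\mathsf{pco}_x$ is acyclic;
- SC if some total order on its events extends $\mathsf{po}$ and makes each read return the latest preceding write to its variable.

Other runs satisfy none of the models. For a model CM, the problem CM-Cons asks whether all runs of a given network, from all initial configurations, satisfy CM.

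For writes $w,w'$, put $w\Rightarrow w'$ if $w\ \mathsf{hb}\ w'$ or $w\ \mathsf{pco}_x\ w'$ for some $x$. The next lemma is standard.

**Lemma 2.1.** Let $\rho$ be a well-formed run.

1. It satisfies SRA iff $\Rightarrow$ is acyclic. It satisfies RA iff $\Rightarrow$ has no cycle consisting of writes to a single variable.
2. If it uses one variable and $\Rightarrow$ is acyclic, then it satisfies SC.

*Proof.* (1) A cycle forbidden by Definition 2 contains a $\mathsf{pco}$ edge. Contracting its maximal $\mathsf{hb}$ segments gives a cycle of $\Rightarrow$ on the endpoints of its $\mathsf{pco}$ edges. The converse is immediate.

(2) Group each write with the reads that return it, in the order of the run. List the groups along a linear extension of $\Rightarrow$. Suppose $e\ \mathsf{po}\ e'$, with $e$ in the group of $w$ and $e'$ in that of $w'\ne w$. Then $w\ \mathsf{hb}\ e'$, so $w\Rightarrow w'$. Hence the list extends $\mathsf{po}$. ∎

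## 3 Algorithmic results

**Theorem 3.1.** The verification problems for register networks have the following complexities. A class name means completeness for that class, and auxiliary processes may be replicated in every row.

| Threads | Variables | Broadcast | WRA-Cons | RA-Cons | SRA-Cons |
|---|---|---|---|---|---|
| fixed | either | no | EXPSPACE | EXPSPACE | EXPSPACE |
| arbitrary | fixed | no | EXPSPACE | **Ackermann** | **Ackermann** |
| arbitrary | arbitrary | no | EXPSPACE | **Ackermann** | **undecidable** |
| fixed | either | yes | Ackermann | Ackermann | Ackermann |
| arbitrary | either | yes | Ackermann | **undecidable** | **undecidable** |

The bold entries are our main results and are proved in Section 4. This section develops the method and derives the other entries. Those concern violations of bounded size, and follow the bad-pattern approach of [3].

### 3.1 Algorithmic method: demands and audits

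Suppose each event $e$ of a run has a label $\lambda(e)$ from a finite set $\Lambda$. A *path automaton* consists of a finite set $S$ of states and

$$\delta\subseteq S\times\Lambda\times\{\mathsf{po},\mathsf{rf}\}\times S,\qquad F\subseteq S\times\Lambda,\qquad \mathit{start}:\Lambda\to2^S .$$

A *demand* is a pair $(e,s)$ with $s\in\mathit{start}(\lambda(e))$. A *witness* for a pair $(e_0,s_0)$ is a sequence $(e_0,s_0),\kappa_0,(e_1,s_1),\dots,(e_n,s_n)$ with $n\ge0$, such that

$$e_i\ \kappa_i\ e_{i+1}\ \text{ and }\ (s_i,\lambda(e_i),\kappa_i,s_{i+1})\in\delta\quad(i<n),\qquad (s_n,\lambda(e_n))\in F .$$

It is *active* at time $t$ if $e_0\le t<e_n$. Regular expressions over $\mathsf{po}$, $\mathsf{rf}$ and tests on labels translate into such automata in the usual way (cf. [13]).

A run may have unboundedly many demands. We certify all of them with a bounded amount of information per process. A *slot* is a thread or a location. An *audit* places on each slot, at each time, a subset of $S$, whose elements we call *tokens*. There are no tokens at time $0$, and tokens change only as follows.

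- **Event $e$ of thread $\theta$.** Remove any subset of the tokens on $\theta$. If $e$ reads a location, remove any subset of the tokens there. Let $D$ consist of the removed states and $\mathit{start}(\lambda(e))$. If $e$ writes into $\ell$, then $\ell$ must now carry no token. For each $s\in D$, do one of the following:
  - discard $s$, if $(s,\lambda(e))\in F$;
  - put $s'$ on $\theta$, if $(s,\lambda(e),\mathsf{po},s')\in\delta$;
  - put $s'$ on $\ell$, if $e$ writes into $\ell$ and $(s,\lambda(e),\mathsf{rf},s')\in\delta$.
- **Silent step.** The targets must carry no token. Each token on the source stays there or moves to one target.

An audit is *successful* if no token remains at the end of the run.

**Lemma 3.2.** A labelled run has a successful audit iff every demand has a witness. Given one witness per demand, the audit can be chosen so that, at each time, there are at most as many tokens as active witnesses.

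*Proof.* Take a successful audit. Call a token $s$ on slot $z$ at time $t$ *sound* if there is an event $e>t$ such that $(e,s)$ has a witness and

- $e$ belongs to $z$, if $z$ is a thread;
- $e$ returns the value held by $z$ at time $t$, if $z$ is a location.

We show by downward induction on $t$ that all tokens are sound. This is vacuous at the end of the run. Assume it for time $t$.

Suppose step $t$ is an event $e$. Then $(e,s)$ has a witness for every $s\in D$. This is clear if $s$ was discarded. If $s'$ was put on the thread, its soundness gives a witness for some $(e',s')$ with $e\ \mathsf{po}\ e'$. If $s'$ was put on the written location, which now holds $e$, the same holds with $e\ \mathsf{rf}\ e'$. In both cases we prepend $(e,s)$. Hence the demands at $e$ have witnesses, and the tokens removed by $e$ were sound at time $t-1$.

For either kind of step, every other token present at time $t-1$ is found at time $t$ on the same thread, or on a location holding the same value. This is because overwritten locations carry no tokens. So it was sound too, which completes the induction.

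Conversely, fix one witness per demand. A witness defines a *route* for a token. At the times $t$ with $e_i\le t<e_{i+1}$, the token is $s_{i+1}$. It lies on the thread of $e_i$ if $\kappa_i=\mathsf{po}$, and on the location $\ell_t$ of the trail of $e_{i+1}$ if $\kappa_i=\mathsf{rf}$. It is discarded at $e_n$. By the properties of trails, these moves obey the rules, and the token is never left on a location that is being overwritten.

Let all demands follow their routes. When several routes yield the same state on the same slot, or the same member of $D$, keep one and abandon the others. Every token then follows the route of its own active witness. This gives the bound, and no witness is active at the end. ∎

### 3.2 Violations of bounded size

A *pattern* is a finite set of event names with constraints of four kinds:

- an event is a read, or is a write;
- one event occurs before another;
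- two events access the same variable, or different variables;
- two events are related by a given regular expression over $\mathsf{po}$, $\mathsf{rf}$ and tests on event types.

A run *matches* the pattern if it has distinct events satisfying the constraints.

**Lemma 3.3.** Whether some run of a given network matches a given pattern is in Ackermann. Without broadcast, it is in EXPSPACE.

*Proof.* We simulate a run, assigning each name to exactly one event and checking types and order on the way. An event is labelled by its type and its name, if any. A path constraint from $e$ to $e'$ becomes one demand at $e$, whose witness must end at the name $e'$. A named event also leaves its name as a permanent flag on its variable, so that the constraints on variables can be checked at the end. By Lemma 3.2, it remains to guess a successful audit.

An audit never has more tokens than demands. So only polynomially many processes carry a token or a flag at any time. We keep these processes and the leaders in the control state of a VASS, and count the others by their state, using $|Q|$ counters. Register contents are not stored. An initial phase creates the replicated processes.

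To simulate a step, take out of the counters the participants and any processes that receive a token. For a broadcast, apply the transfer $f$ to the counters. Update the processes held in the control, and return the replicated ones without token or flag to the counters.

Matching is now a state reachability question, and (F3) applies. Without broadcast there are no transfers. The VASS has polynomially many counters and exponentially many states, so (F2) gives a run of doubly exponential length, which can be guessed in exponential space. ∎

**Proposition 3.4.** Whether all runs of a network are well-formed is decidable within the bounds of Lemma 3.3. All entries of Theorem 3.1 that are not in bold hold.

*Proof.* Add a new thread and a new variable as leaders. Before any other step, let them perform one write into an arbitrary location. A further leader, taking part in all rules, enforces this order. A read that returns $\bot$ has a trail starting at time $0$, and the new write can be placed at its start. So the original network has an ill-formed run iff the new one has a run with $w\ \mathsf{rf}\ r$ for some $w,r$ on different variables. This is a pattern.

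A violation of WRA is a pattern by definition. For RA and SRA with $k$ fixed threads, take a shortest cycle as in Lemma 2.1(1). If $w\ \mathsf{po}\ w'$ both lie on it, then $w\Rightarrow w'$, so by minimality $w'$ is the successor of $w$. Each thread thus contributes at most two writes. With one read per $\mathsf{pco}$ edge, the violation matches one of exponentially many patterns with at most $4k$ events. We try them all.

For the lower bounds, a leader simulates a VASS, with one auxiliary process per counter unit and a broadcast for each transfer. In the target state, a single thread writes twice to a single variable and reads the first value. This violates all three models, so (F2) and (F3) give the hardness results. ∎

## 4 Upper and lower bounds for RA-Cons and SRA-Cons

With arbitrarily many threads, shortest cycles have no bounded length. We first show that such cycles can check conditions on all processes at once, and then give the matching algorithm.

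### 4.1 The Ackermann lower bound and undecidability with broadcast

The PSPACE-hardness proof of [1] uses a ring of threads to express a conjunction. We let the ring grow during the run. As for reset and transfer nets [9], a zero test may be simulated wrongly, and the error is detected at the end.

**Theorem 4.1.** Let CM be a model that contains all SC runs and only RA runs. Then CM-Cons is Ackermann-hard without broadcast, and undecidable with broadcast. Both statements hold for networks that have one variable and one register per process, and that satisfy WRA.

*Proof.* Let $C$ be a counter machine with increments, decrements and possibly zero tests. We ask whether it reaches a state $s_f$ with all counters zero. We may assume that every such computation contains an increment.

The leaders are a variable $x$, whose state holds the control state of $C$, and a thread $\theta_0$. The other threads are replicated and start in state *new*. For each counter $c$ there is a thread state $c$. The only register is $a$.

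- **Start.** $\theta_0$ writes into $x.a$.
- **Increment $c$.** A new thread $\theta$ performs $\theta.a:=x.a$, then writes into $x.a$ and enters state $c$. Intermediate states of $x$ and $\theta$ make these two steps consecutive.
- **Decrement $c$.** A thread $\theta$ in state $c$ reads from $\theta.a$ and terminates.
- **Test $c=0$.** A broadcast terminates all threads in state $c$, without a read.
- **Finish.** In state $s_f$, thread $\theta_0$ may read from $x.a$, and the network stops.

Let $w_0,\dots,w_n$ be the writes of a run, in order. The thread of $w_i$ performs at most one further event, a read $r_i$. This read returns $w_{i-1}$ if $i\ge1$, and $w_n$ if $i=0$. No $\mathsf{hb}$ edge enters a write or leaves a read. So the run is well-formed and satisfies WRA. For $n=0$ the relation $\Rightarrow$ is empty, and for $n\ge1$ its edges are exactly

$$w_i\Rightarrow w_{(i-1)\bmod(n+1)}\qquad\text{for those } i \text{ such that } r_i \text{ occurs.}$$

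There is therefore a cycle iff $n\ge1$ and all of $r_0,\dots,r_n$ occur.

Suppose they all occur. Then no broadcast terminated a thread. The number of threads in state $c$ thus always equals the value of $c$, and all zero tests were correct. The last event is $r_0$, so $C$ has reached $s_f$ with all counters zero. Conversely, such a computation of $C$ can be simulated with enough threads, and then all the reads occur.

By Lemma 2.1, a run with the cycle violates RA, and a run without it satisfies SC. So the network violates CM iff $C$ is a positive instance. Broadcast is used only for zero tests, and the claims follow from (F1) and (F4). ∎

### 4.2 Undecidability of SRA-Cons

A $\mathsf{pco}$ edge arises only when a write and a read access the same variable. The specification can therefore compare two variables even though the network cannot. We use this to check the links of a queue. Linked queues also appear in [2], where the processes themselves have equality tests.

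**Theorem 4.2.** With arbitrarily many threads and variables, SRA-Cons is undecidable. This holds for networks that satisfy RA, have no broadcast, and never copy a value to another location.

*Proof.* Let $C$ be a finite automaton with a FIFO queue. We ask whether it reaches $s_f$ with an empty queue, and may assume that every such computation enqueues a letter.

An auxiliary leader holds the control state of $C$. There is a leader variable $x_0$, which has its own copy of the variable states and so can always be recognized. All other variables and all threads are replicated. Variables use three registers $a,b,c$.

For distinct variables $y,z$ we define two routines. Each is executed by a new thread, which then terminates.

- $\mathit{link}(y,z)$: write to $y$ into $y.a$; write to $z$ into $z.c$; write to $y$ into $y.b$.
- $\mathit{check}(y,z)$: read $y$ from $y.b$; read $z$ from $z.a$.

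The auxiliary leader runs one routine at a time, and temporary states identify its participants.

The state of a variable says whether it is new, is the *tail*, *holds* a letter, is *current*, or is used. Initially $x_0$ is the tail.

- **Enqueue $\sigma$.** Run $\mathit{link}(y,z)$ for the tail $y$ and a new variable $z$. Then $y$ holds $\sigma$ and $z$ is the tail.
- **Dequeue $\sigma$.** Choose any variable $z$ holding $\sigma$. At the first dequeue, $z$ must be $x_0$. At later ones, run $\mathit{check}(y,z)$ for the current variable $y$, which becomes used. In both cases $z$ becomes current.
- **Finish.** This is allowed in state $s_f$ after at least one dequeue. With $y$ current and $z$ the tail, run $\mathit{link}(z,x_0)$, $\mathit{check}(y,z)$ and $\mathit{check}(z,x_0)$, and stop.

The network may dequeue letters in the wrong order. We show that only faithful simulations violate SRA.

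Consider a run, and let $x_0,\dots,x_n$ be the variables in the order in which they were taken into use. Indices are modulo $n+1$. Every link has the form $\mathit{link}(x_i,x_{i+1})$ and is run at most once. Call its writes $u_i,v_{i+1},p_i$, so that each subscript names the variable written to. Both arguments of a check have been the first argument of a completed link. Hence the run is well-formed.

No thread both reads and writes. So $\mathsf{hb}$ between writes is just $\mathsf{po}$, which gives the edges

$$u_i\Rightarrow v_{i+1},\qquad v_{i+1}\Rightarrow p_i,\qquad u_i\Rightarrow p_i .$$

Now consider $\mathit{check}(x_i,x_j)$, where $i\ne j$. Its first read returns $p_i$. The writes that happen before it are $u_i,v_{i+1},p_i$, so it contributes only $u_i\Rightarrow p_i$ again. Its second read returns $u_j$, and the writes that happen before it are $u_i,v_{i+1},p_i,u_j$. It contributes

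$$v_{i+1}\Rightarrow u_{i+1}\quad\text{if } j=i+1,\qquad\text{and nothing otherwise.}$$

No edge leaves any $p_i$, so the only possible cycle is

$$u_0\Rightarrow v_1\Rightarrow u_1\Rightarrow\cdots\Rightarrow u_n\Rightarrow v_0\Rightarrow u_0 .$$

It involves at least two variables, so every run satisfies RA. It is present iff $\mathit{check}(x_i,x_{i+1})$ is completed for every $i$, which requires the run to finish.

In a finished run, let $x_0=z_0,\dots,z_{m-1}$ be the dequeued variables, in order. They are distinct and different from $x_n$. The checks are the consecutive pairs of the sequence $z_0,\dots,z_{m-1},x_n,x_0$. Each variable is the first argument of at most one check. By induction on $i$, all the pairs $(x_i,x_{i+1})$ are therefore checked iff this sequence is $x_0,x_1,\dots,x_n,x_0$.

This says precisely that all enqueued letters were dequeued, in FIFO order. So the network violates SRA iff $C$ is a positive instance, and (F4) applies. ∎

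### 4.3 Membership in Ackermann

**Theorem 4.3.** For networks without broadcast, RA-Cons is in Ackermann. So is SRA-Cons if the variables are fixed.

*Proof.* By Proposition 3.4 we may assume that all runs are well-formed.

For RA we *select* one variable, and the *class* of a variable says whether it is selected. For SRA the class of a variable is the variable itself. In both cases there are finitely many classes.

A *colouring* gives each write a colour in $\{0,1,2,3\}$. For RA, writes to unselected variables must have colour $0$. A read has the colour of the write it returns. We label each event with its type, its colour and the class of its variable.

The path automaton has states $(c,\xi)$, where $c\in\{1,2,3\}$ and $\xi$ is a class. Every state has $\mathsf{po}$ and $\mathsf{rf}$ self-loops on all labels. The state $(c,\xi)$ accepts at an event $e$ iff

- the colour of $e$ is neither $0$ nor $c$, and
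- $e$ is a write, or its variable has class $\xi$.

A write of colour $c\ne0$ and class $\xi$ starts the state $(c,\xi)$. There are no other demands.

**Claim.** A run violates the model iff, for some selection and colouring, there is at least one demand and every demand has a witness.

Suppose the run violates the model. Take a simple cycle from Lemma 2.1(1), and for RA select its variable. The cycle has length at least two, so it can be coloured with $1,2,3$ such that consecutive writes differ. Give colour $0$ to all other writes. For an edge $w\Rightarrow w'$ of the cycle we have $w\ \mathsf{hb}\ e$, where $e$ is either $w'$ or a read of $w'$ on the variable of $w$. The path from $w$ to $e$ witnesses the demand at $w$.

Conversely, let $w$ have nonzero colour, and let its witness end in $e$. The colours of $w$ and $e$ differ, so the witness is nonempty and $w\ \mathsf{hb}\ e$. If $e$ is a write, then $w\Rightarrow e$. If $e$ is a read, it accesses the variable of $w$, because that variable is alone in its class. It returns a write $w'$ to this variable, and $w'\ne w$ because their colours differ. Thus $w\Rightarrow w'$.

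So each write of nonzero colour has a successor of nonzero colour. These writes form a nonempty finite set, which therefore contains a cycle. For RA they all access the selected variable. This proves the claim.

By Lemma 3.2, we must decide whether some coloured run with at least one demand has a successful audit. Define the *profile* of a process to consist of

- its state, its identity if it is a leader, and whether it is selected;
- the colour of the value in each of its registers, with colour $0$ for $\bot$;
- the set of tokens on each of its slots.

There are exponentially many profiles. Without broadcast, a step of a coloured and audited run depends only on the profiles of its participants, and changes only those. Processes with equal profiles are interchangeable. Hence a VASS with one counter per profile simulates these runs exactly, as in [11].

The VASS works in three phases. It first creates an initial configuration and makes the selection. It then simulates steps, recording in its control whether a demand has occurred. If one has, it may enter a final state, in which it can only decrement counters of profiles without tokens.

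The final state is reachable with all counters zero iff the required audit exists. The VASS is computable in elementary time, so (F1) gives the bound. ∎

Proposition 3.4 and Theorems 4.1–4.3 together prove Theorem 3.1.

### 4.4 A decidable case with broadcast

The networks of Theorem 4.1 keep unboundedly many old values available. We show that this is necessary for undecidability.

A write $w$ is *open* at time $t$ if $w\le t$ and some read after time $t$ returns it. A network is *$k$-bounded* if, in every run and at every time, each variable has at most $k$ open writes. The number of copies of these values is unrestricted.

**Theorem 4.4.** Given $k$ and a network with broadcast and arbitrarily many threads and variables, one can decide whether the network is $k$-bounded and, if it is, whether it satisfies RA.

*Proof.* Failure of $k$-boundedness is a pattern: $k+1$ writes to one variable all precede $k+1$ reads that return them respectively. Lemma 3.3 applies.

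Now assume that the network is $k$-bounded and, by Proposition 3.4, that its runs are well-formed. Take a simple cycle $w_0\Rightarrow w_1\Rightarrow\cdots\Rightarrow w_0$ on one variable. Colour it as in Theorem 4.3, so that the $j$-th witness leads from $w_j$ to an event $e_j$ that is $w_{j+1}$ or returns it.

Fix a time $t$, and let $O=\{j: w_{j+1}\le t<e_j\}$. For $j\in O$ the write $w_{j+1}$ is open, so $|O|\le k$. There are two kinds of active witnesses $j$.

- Those with $w_{j+1}\le t$ lie in $O$ and have $w_j\le t$.
- The others satisfy $w_j\le t<w_{j+1}$. A cycle has equally many indices of this form and indices with $w_{j+1}\le t<w_j$. The latter lie in $O$, since $w_j<e_j$, and they have $w_j>t$.

So at most $|O|\le k$ witnesses are active. By Lemma 3.2, audits with at most $k$ tokens at any time suffice.

As in Lemma 3.3, keep the processes that carry tokens in the control, and count the others, now by profile. A broadcast acts on these counters as a transfer, determined by the rule and the colour of its source. Success of the audit is a property of the control state, so (F3) applies. ∎

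### 4.5 Interpreting the hardness results

Following [3], an *observer* is a finite automaton with finitely many registers, in which it stores names of threads and variables and compares them for equality. It reads the events of runs in which the written values are chosen freely from a finite set. It *detects* CM on $\mathcal N$ if it accepts some such run exactly when $\mathcal N$ violates CM. A single observer detects WRA on all data-independent implementations [3].

**Corollary 4.5.** The following hold for networks without broadcast.

1. No observer detects RA, or SRA, on all networks with one variable.
2. No algorithm computes, from a network, an observer that detects SRA on it.
3. The least number of threads needed to exhibit an RA violation has no primitive recursive bound in the size of the network.

*Proof.* Acceptance by an observer is state reachability in a VASS of elementary size. The control holds the observer and the processes named in its registers. The other processes are counted by state and register contents. By (F2), acceptance is decidable in elementary time. An observer as in (1) would thus contradict Theorem 4.1, and an algorithm as in (2) would contradict Theorem 4.2.

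Given a bound as in (3), we could turn that many threads of a network from Theorem 4.1 into leaders, drop the rest, and apply Proposition 3.4. This would solve an Ackermann-hard problem in primitive recursive time. ∎

Since SRA is causal convergence, item (1) answers the question of [3] for that model in the negative.

### 4.6 Extension to coherence and RC20

We add two kinds of events. A *fence* ($\mathsf F$) involves only a thread. An *exchange* ($\mathsf U$) on a variable returns the content of one location and, in the same step, stores a new value in a possibly different one. Every event also has a *mode* from a finite set. Reads, writes and exchanges are *accesses*.

Exchanges count as both reading and writing in the definitions of $\mathsf{rf}$, trails, audits and well-formedness. The proofs of Lemmas 3.2 and 3.3 and the test for well-formedness never assume that an event does only one of the two. They therefore apply unchanged, with modes added to the labels. Below, "read" and "write" exclude exchanges.

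Fix a regular expression over $\mathsf{po}$, $\mathsf{rf}$ and tests on types and modes, denoting a relation $H$ with $\mathsf{po}\subseteq H\subseteq\mathsf{hb}$. For an access $e$, let $\mathit{pos}(e)$ be the event that $e$ returns if $e$ is a read, and $e$ itself otherwise.

**Definition 3.** A well-formed run satisfies $\mathrm C_H$ if the writes and exchanges on each variable have a total order $\mathsf{mo}$ such that

- **(C1)** each exchange immediately follows the event it returns;
- **(C2)** $e\,H\,e'$ implies $\mathit{pos}(e)\le_{\mathsf{mo}}\mathit{pos}(e')$, for all accesses $e,e'$ to that variable.

Taking $H=\mathsf{po}$ gives coherence, and $H=\mathsf{hb}$ gives RA with exchanges. The consistency axioms of RC20 [18] arise for $H=(\mathsf{po}\cup\mathsf{sw})^+$, where

$$\mathsf{sw}=[\mathit{rel}];([\mathsf F];\mathsf{po})^?;\mathsf{rf}^+;(\mathsf{po};[\mathsf F])^?;[\mathit{acq}]$$

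and $\mathit{rel}$, $\mathit{acq}$ test for modes at least release and at least acquire.

To see this, let $\mathsf{fr}=(\mathsf{rf}^{-1};\mathsf{mo})\setminus\mathit{id}$. RC20 requires acyclicity of $\mathsf{po}\cup\mathsf{rf}$, which holds in every run, and irreflexivity of $\mathsf{mo};\mathsf{rf}^?;H^?$, of $\mathsf{fr};\mathsf{rf}^?;H$ and of $\mathsf{fr};\mathsf{mo}$. The cases without $H$ amount to (C1). Given (C1), the relation $\mathsf{mo}\cup\mathsf{fr}$ leads from an access $e'$ exactly to the events after $\mathit{pos}(e')$ in $\mathsf{mo}$. Also, $\mathit{pos}(e)$ is the $\mathsf{mo}$-greatest $w$ with $w\ \mathsf{rf}^?\ e$. So the cases with $H$ amount to (C2).

**Theorem 4.6.** For every such $H$, and arbitrarily many threads and variables, $\mathrm C_H$-Cons is Ackermann-complete without broadcast and undecidable with broadcast. The lower bounds hold for one variable.

*Proof.* In the networks of Theorem 4.1, each edge of the ring comes from a pair $w_i\ \mathsf{po}\ r_i$. A run with the full ring therefore violates (C2). Any other run satisfies SC, and its SC order yields an $\mathsf{mo}$ satisfying (C2) because $H\subseteq\mathsf{hb}$. This proves the lower bounds.

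For the upper bound we group exchanges into chains, as is done for testing in [24]. For an access $e$ of a well-formed run, let $\mathit{root}(e)$ be the unique write with $\mathit{root}(e)\ \mathsf{rf}^*\ e$. A *chain* consists of a write and the exchanges with that root. We claim that the run satisfies $\mathrm C_H$ iff the following hold.

1. No event is returned by two exchanges.
2. There are no access $e$ and read $r$ with $e\,H\,r$ and $\mathit{pos}(r)\ \mathsf{rf}^+\ \mathit{pos}(e)$.
3. The following graph is acyclic. It has an edge from $\mathit{root}(e)$ to $\mathit{root}(e')$ whenever $e\,H\,e'$ are accesses to one variable with different roots.

By (C1), condition 1 holds and each chain is an interval of $\mathsf{mo}$, ordered by $\mathsf{rf}^+$. Conditions 2 and 3 then follow from (C2).

Conversely, condition 1 makes $\mathsf{rf}^+$ a total order on each chain. List the chains along a linear extension of the graph in condition 3. This gives (C1), and (C2) for accesses with different roots. If (C2) fails for $e\,H\,e'$ with the same root, then $\mathit{pos}(e')\ \mathsf{rf}^+\ \mathit{pos}(e)$. If $e'$ is a read, this contradicts condition 2. Otherwise $e'\ \mathsf{rf}^+\ e\ H\ e'$ is a cycle of $\mathsf{hb}$, which is impossible. The claim follows.

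A failure of condition 1 is a pattern. So is a failure of condition 2, which is a pair $(w,r)$, with $r$ a read, that belongs both to $\mathsf{rf}$ and to $\mathsf{rf};[\mathsf U];\mathsf{rf}^*;H$. Lemma 3.3 handles both.

For condition 3, select a variable and colour its writes as in Theorem 4.3. Let each exchange store the colour that it reads, so every access has the colour of its root. A write of colour $c\ne0$ demands a path in $\mathsf{rf}^*;H$ to an access whose colour is neither $0$ nor $c$.

Such a path exists exactly when the write has an edge in the graph to a write of another nonzero colour. As before, the graph has a cycle iff some selection and colouring give at least one demand and a witness for each. The VASS construction of Theorem 4.3 decides this. ∎

## 5 Conclusion and Future Work

We have determined the complexity of verifying WRA, RA and SRA over register networks. RA and SRA have the same complexity for a single register machine, but they fall on opposite sides of the decidability border for rendezvous networks with arbitrarily many threads and variables. For RA, coherence and RC20, a single Petri net reachability query, together with tests for bounded patterns, covers all system sizes. The designer does not have to supply the order in which writes take effect.

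Two restrictions of the model remain. First, processes cannot store the names of replicated variables, so caches with address tags are covered only when the variables are fixed. Second, data is never tested, which excludes a compare-and-swap whose outcome depends on the stored value. It would be useful to know which restricted forms of these features preserve decidability.

On the practical side, any sound proof of unreachability for the VASS of Theorem 4.3 excludes cycles for all system sizes. We leave open how often inexpensive methods, such as the state equation, provide such a proof for real protocols.
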